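# Gradient Swaps for Sinkhorn Coresets Can Be Nearly as Slow as Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider FW-Swap, the algorithm of Hajal, Besançon and Malick for choosing $B$ out of $n$ points so as to minimize a Sinkhorn divergence. Its swap phase exchanges one point at a time according to the gradient and stops when a selection repeats, which takes about $B$ iterations in their experiments. We determine the worst case up to a factor $O(1)^B$ when $n\ge AB^3$, where $A$ is a constant depending on the regularization, the mixture parameter, the cost and the radius of the data. For the Euclidean or squared Euclidean cost, we construct $n$ points on a sphere of $\mathbb R^n$ on which the swap phase ends in a cycle of length at least $(n/5B)^B$ from **every** starting selection. The trivial upper bound is $(en/B)^B$. The lower bound survives inverse-polynomial perturbations of the data, so the smoothed complexity is not polynomial. It comes from a construction that makes the swap phase execute any rule given by affine integer scores, which also shows that predicting the trajectory from a given start is PSPACE-hard. In contrast, for a quadratic objective, a run without ties always ends in a cycle of length two.

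## 1 Introduction

In low-budget active learning, a few points of an unlabeled dataset are chosen for annotation. Hajal et al. (2026) choose them by minimizing the Sinkhorn divergence between the selection and the dataset. Their algorithm, FW-Swap, takes starting selections from a Frank-Wolfe run and refines each of them by gradient swaps. A swap is performed even when it increases the objective, and the search stops when a selection repeats.

The running time is thus the length of a tail plus the length of a cycle. Hajal et al. observe tails roughly proportional to the budget and cycles of constant length. They bound the tail as long as the gain predicted by the gradient exceeds a curvature constant, and they reduce the size of the problem by assuming that the trajectory acquires a stable core. This leaves open whether a polynomial bound holds without assumptions, perhaps thanks to the warm start or to noise in the data.

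Lower bounds for local search are classical for *descent* methods. Exponentially long descents exist for Max-Cut and binary quadratic optimization (Schäffer and Yannakakis, 1991; Papp, 2007). The k-means method is exponential in the worst case (Vattani, 2011) and PSPACE-hard to predict (Roughgarden and Wang, 2016), but polynomial in the smoothed sense (Arthur et al., 2011). Michel and Scott (2024) show that 3-FLIP has executions of length $2^{\Omega(\sqrt n)}$ even with random weights. Closest to FW-Swap, Inane et al. (2026) apply the same gradient swap to a quadratic objective, accept only improving moves, and prove finite termination. None of these results covers a search that may go uphill, and no descent method can be slow from every start.

A closer analogy is with threshold networks. Under parallel updates, symmetric interactions force a period of at most two (Goles and Olivos, 1980; Goles et al., 1985), whereas other update schemes can simulate polynomial space (Goles et al., 2016). We show that gradient swaps obey the period-two law for quadratic objectives, and that the nonlinearity of entropic transport is enough to remove all restrictions coming from symmetry.

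**Contributions.** Our lower bounds hold for every fixed regularization, mixture parameter and radius, for the Euclidean and squared Euclidean costs, with $n\ge AB^3$ points in dimension $n$.

- **Programmable swaps.** We realize any pair of affine integer scores, one for removal and one for insertion, as the swap rule of a dataset (Theorem 1).
- **Runtime lower bound.** We construct datasets on which every start leads to a cycle of length at least $(n/5B)^B$ (Theorem 2). This matches the number of selections up to a factor $(5e)^B$.
- **Consequences.** The swap phase has no polynomial smoothed bound, and its trajectory is PSPACE-hard to predict. We also record why nearly quadratic objectives give short cycles, and how little is lost by capping the number of iterations.

## 2 Gradient swaps for the Sinkhorn divergence

We fix notation in Section 2.1 and describe the swap phase in Section 2.2. Section 2.3 identifies the obstruction that a long cycle has to overcome.

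### 2.1 Preliminaries on entropic optimal transport

Let $\mathbf y_1,\dots,\mathbf y_n$ be the dataset, with costs $C_{ik}=\|\mathbf y_i-\mathbf y_k\|_2^q$ for $q\in\{1,2\}$, and let $\mu=\mathbf 1/n$. For probability vectors $\alpha,\beta$ and $\varepsilon>0$, set

$$
S_\varepsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\langle C,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi,\alpha\otimes\beta),
$$

$$
D_\varepsilon(\alpha,\mu)=S_\varepsilon(\alpha,\mu)-\tfrac12S_\varepsilon(\alpha,\alpha)-\tfrac12S_\varepsilon(\mu,\mu).
$$

The Sinkhorn potentials $\mathbf f,\mathbf g,\mathbf p\in\mathbb R^n$ solve

$$
\mathbf f=T_\mu(\mathbf g),\quad \mathbf g=T_\alpha(\mathbf f),\quad \mathbf p=T_\alpha(\mathbf p),
\qquad T_\beta(\mathbf w)_i=-\varepsilon\log\sum_k\beta_k\,e^{(\mathbf w_k-C_{ik})/\varepsilon}. \tag{1}
$$

These equations determine the potentials at all $n$ points up to additive constants, even where $\alpha$ vanishes. The map $\alpha\mapsto D_\varepsilon(\alpha,\mu)$ is nonnegative, convex and differentiable, with gradient $\mathbf f-\mathbf p$ (Feydy et al., 2019).

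### 2.2 The swap phase of FW-Swap

A *selection* is a vector $x\in\{0,1\}^n$ with $B$ ones. Given a mixture parameter $\lambda\in[0,1)$, the objective is

$$
F(x)=D_\varepsilon(\alpha,\mu),\qquad \alpha=(1-\lambda)x/B+\lambda\mu .
$$

Up to an additive constant, $\nabla F(x)$ is a positive multiple of the *score* vector

$$
\Phi(x)=(\mathbf f-\mathbf p)/\varepsilon .
$$

One iteration of the swap phase minimizes $\langle\nabla F(x),\cdot\rangle$ over the selections adjacent to $x$. In other words, it removes the selected point of largest score and inserts the unselected point of smallest score. The phase stops at the first repeated selection, so it performs at most

$$
\binom nB\le\Big(\frac{en}{B}\Big)^B \tag{2}
$$

iterations. FW-Swap runs this phase from each vertex of a Frank-Wolfe active set and returns the best selection seen. A lower bound that holds for every start therefore applies to the whole algorithm.

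We call $q$, $\varepsilon$, $\lambda$ and a radius $R>0$ the *fixed parameters*. They are otherwise arbitrary.

### 2.3 Short cycles for quadratic objectives

The following proposition adapts the energy argument of Goles et al. (1985). It applies to any differentiable objective $F$. For adjacent selections $x,x'$, define

$$
\mathcal E(x,x')=2F(x)+\langle\nabla F(x),x'-x\rangle,\qquad
\omega=\max_{x,x'}|\mathcal E(x,x')-\mathcal E(x',x)| .
$$

**Proposition 1 (Period two).** *Suppose that, at each visited selection, the best swap beats all others by at least $\gamma>\omega$ in the linearized objective. Then the run ends in a cycle of length two, after at most $2+(\max\mathcal E-\min\mathcal E)/(\gamma-\omega)$ iterations. If $F$ is quadratic, then $\omega=0$.*

For a squared maximum mean discrepancy, a run without ties thus ends by undoing its last move. The same holds for the Sinkhorn divergence whenever the margins exceed $\omega$, which offers an explanation for the short cycles seen in practice. A long cycle must use the non-quadratic part of the divergence.

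## 3 Lower bounds for the swap phase

We present the general construction in Section 3.1, the runtime bound in Section 3.2, and their consequences in Section 3.3.

### 3.1 Programming the swap phase

**Theorem 1 (Affine swap rules are realizable).** *There is a constant $A\ge40$, depending only on the fixed parameters, with the following property. Let $1\le B<N\le n/4$ and $n\ge AB^3$. For $j\in[N]$, let $h_j^0$ and $h_j^1$ be affine functions of $(x_1,\dots,x_N)$ whose coefficients, constant terms included, are integers of absolute value at most $H\ge1$.*

*Then there are $n$ points on the sphere of radius $R$ in $\mathbb R^n$, the first $N$ of which are called hubs, such that:*

1. *From any start, the selection consists of hubs after at most $B$ iterations, with no repetition before that.*
2. *When the selection $x$ consists of hubs, the swap removes a maximizer of $h^1_j(x)$ among the selected hubs and inserts a minimizer of $h_j^0(x)$ among the unselected hubs.*

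*Both properties persist if each point is moved by at most $\delta=n^{-10}H^{-8}$ and each score is evaluated with an error of at most $\delta$.*

No symmetry is required: the influence of hub $l$ on hub $j$ can be chosen independently of the influence of $j$ on $l$.

The dataset is a perturbed regular simplex in which each hub has three nearby *satellites*. They lower the score of their hub, which drives the selection onto the hubs. Moving a satellite of $j$ slightly toward another hub $l$ changes the scores of both $j$ and $l$, and the two changes differ because the equations (1) are nonlinear. Three satellites at different distances give enough freedom to prescribe both changes. The proof is in Appendix C.

### 3.2 Runtime lower bound

**Theorem 2 (Long cycles from every start).** *Let $A$ be as in Theorem 1. For all $B\ge1$ and $n\ge AB^3$, there are $n$ points on the sphere of radius $R$ in $\mathbb R^n$ on which, from every start, the swap phase ends in a cycle of length at least*

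$$
\Big(\frac{n}{5B}\Big)^B .
$$

*This remains true if each point is moved by at most $n^{-18}$ and each score is evaluated with an error of at most $n^{-18}$.*

By (2), every run on this dataset visits at least a fraction $(5e)^{-B}$ of all selections. For a fixed budget, the worst-case number of iterations is $\Theta(n^B)$. The proof, in Appendix B, programs a counter with $B$ digits that repairs itself from any initial state.

**Remark 1 (Stable cores).** Assumption 1 of Hajal et al. (2026) asks for a set of $B_0<B$ points that are acquired first and never removed. A variant of the counter satisfies this assumption from every start made of hubs, and still has cycles of length at least $(n/5B)^{B-B_0}$. A core containing 90% of the selection therefore does not give a polynomial bound.

### 3.3 Smoothed complexity, prediction and early stopping

Add independent Gaussian noise of standard deviation $\sigma=n^{-20}$ to every coordinate of the dataset of Theorem 2. The total squared displacement has mean $n^{-38}$. By Markov's inequality, all points move by at most $n^{-18}$ with probability at least $1-n^{-2}$. Taking $B=\lfloor(n/A)^{1/3}\rfloor$ gives the following.

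**Corollary 1 (Smoothed complexity).** *For large $n$, there are a dataset in $\mathbb R^n$ and a budget such that, under Gaussian noise of standard deviation $\sigma=n^{-20}$, with probability at least $1-n^{-2}$ the swap phase takes $\exp(\Omega(n^{1/3}\log n))$ iterations from every start. Its expected running time is therefore not polynomial in $n$ and $1/\sigma$.*

Replacing the counter by a Turing machine gives a hardness result.

**Corollary 2 (Prediction).** *Let the fixed parameters be rational. Given a dataset with rational coordinates in arbitrary dimension, a starting selection and a point, it is PSPACE-hard to decide whether the swap phase ever selects that point.*

These difficulties come from the stopping rule. The standard Frank-Wolfe recursion (see Jaggi, 2013) shows that a cap on the number of iterations avoids them.

**Proposition 2 (Early stopping).** *Suppose that the second derivative of $F$ along each segment joining adjacent selections is at most $L$. Then the swap iterates satisfy*

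$$
F(x^{(k)})\le e^{-k/B}F(x^{(0)})+BL/2 .
$$

For $\lambda>0$, Hajal et al. provide such a constant $L$, and the local-search term in their suboptimality bound is $BL/2$ in the worst case. A value of at most $BL$ is already reached after $B\log(2F(x^{(0)})/BL)$ iterations.

## 4 Limitations

Our datasets are adversarial and have dimension $n$. We prove nothing about fixed dimension or typical learned features, and we report no experiments. The results require $n\ge AB^3$, where $A$ may be very large. The noise level in Corollary 1 is a high power of $1/n$, which we have not optimized. Finally, Corollary 2 concerns the trajectory from a prescribed start, not the selection that FW-Swap returns.

## 5 Conclusion

Stopping gradient swaps at the first repetition can cost nearly as much as enumeration, whatever the warm start. A general polynomial bound on the swap phase therefore needs an assumption on the data, such as the margin condition of Proposition 1, or a different stopping rule. Whether long cycles exist in fixed dimension remains open.

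## Appendix

The proofs appear from the shortest to the most technical:

- Appendix A proves the two **auxiliary propositions**.
- Appendix B derives the **runtime and hardness results** from Theorem 1.
- Appendix C constructs the **datasets** of Theorem 1.

## A Auxiliary results

**Proof of Proposition 1.** The selection $x^{(k+1)}$ minimizes $\mathcal E(x^{(k)},\cdot)$ among the neighbors of $x^{(k)}$, and $x^{(k-1)}$ is one of these neighbors. Whenever $x^{(k+1)}\ne x^{(k-1)}$, we therefore have

$$
\mathcal E(x^{(k)},x^{(k+1)})\le\mathcal E(x^{(k)},x^{(k-1)})-\gamma\le\mathcal E(x^{(k-1)},x^{(k)})-(\gamma-\omega).
$$

On a cycle of length at least three this would hold at every step, which is impossible. So the cycle has length two. The inequality applies to all iterations except the first and the last, which gives the bound.

Finally, let $\phi(\tau)=F(x+\tau(x'-x))$. Then

$$
\mathcal E(x,x')-\mathcal E(x',x)=\phi'(0)+\phi'(1)-2\int_0^1\phi'(\tau)\,d\tau,
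$$

which vanishes when $\phi$ is quadratic. ∎

**Proof of Proposition 2.** The fractional point $\bar x=(B/n)\mathbf 1$ satisfies $F(\bar x)=0$, and $\bar x-x$ is $1/n$ times the sum of the $B(n-B)$ swap directions at $x$. Convexity gives $\langle\nabla F(x),\bar x-x\rangle\le-F(x)$. The best swap direction thus has slope at most $-F(x)/B$. Hence

$$
F(x^{(k+1)})\le(1-1/B)F(x^{(k)})+L/2,
$$

and the claim follows by induction. ∎

## B Counters and Turing machines

### B.1 Proof of Theorem 2

The counter is in the spirit of modular Gray codes (Knuth, 2011). Let $m=\lfloor n/4B\rfloor$ and $N=mB$. Index the hubs by $(i,u)\in[B]\times\mathbb Z_m$, and call the hubs with first index $i$ the $i$-th *block*. Put $\sigma_i=\sum_ux_{i,u}$, adopt the convention $x_{0,u}=1$, and set

$$
\begin{aligned}
h^1_{i,u}&=(3B+2)\,\sigma_i+(B+1)\,x_{i-1,-u}+i,\\
h^0_{i,u+1}&=(3B+2)\,\sigma_i-(B+1)\,(x_{i,u}+x_{i-1,-u})-i .
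\end{aligned}
$$

Apply Theorem 1 with $H=3B+2\le n$, so that $\delta\ge n^{-18}$. After at most $B$ iterations, the selection consists of hubs.

*Repair.* In each line, the terms following $(3B+2)\sigma_i$ vary by at most $3B+1$. If some block is empty, the swap therefore removes a hub from a block with $\sigma_i\ge2$ and inserts one into an empty block. The number of empty blocks strictly decreases until each block $i$ contains exactly one selected hub $(i,g_i)$.

*Counting.* Call digit $1$ *active* always, and call digit $i\ge2$ active when $g_{i-1}+g_i=0$ in $\mathbb Z_m$. All $\sigma_i$ now equal one, so we drop their common contribution.

- The removal score of $(i,g_i)$ is $B+1+i$ if digit $i$ is active, and $i\le B$ otherwise.
- The insertion score of $(i,g_i+1)$ is $-2B-2-i$ if digit $i$ is active. Every other unselected hub has insertion score at least $-2B-1$.

Each swap thus increments the active digit of largest index. Since nothing repeats before this stage, the run ends by completing a cycle of this rule.

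*Length of a cycle.* Let $n_i$ count the increments of digit $i$ along the cycle. For $i\ge2$, the sum $g_{i-1}+g_i$ advances by one exactly when digit $i-1$ or digit $i$ moves. When this sum is zero, digit $i-1$ cannot move, because digit $i$ is active. When it is nonzero, digit $i$ cannot move. The moves of digit $i$ are therefore exactly the transitions of the sum from $0$ to $1$, and

$$
n_{i-1}+n_i=m\,n_i .
$$

It follows that $n_i=(m-1)^{B-i}n_B$ for all $i$. The cycle is nonempty, so $n_B>0$, and $n_B$ is a multiple of $m$. The length is at least

$$
m(m-1)^{B-1}\ge\Big(\frac n{4B}-2\Big)^B\ge\Big(\frac n{5B}\Big)^B,
$$

where the last step uses $n\ge40B$. ∎

**Proof of Remark 1.** Keep $B-B_0$ blocks, and add $B_0$ hubs with constant scores $h^0=h^1=-3B-3$. These scores are below all others. From a selection of hubs, the missing additional hubs are therefore inserted first, and none of them is ever removed. The argument above then applies with $B-B_0$ digits. ∎

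### B.2 Proof of Corollary 2

Fix a deterministic Turing machine deciding a PSPACE-complete language in polynomial space, and let $B-1$ be the number of cells available on the given input. We may assume that the head never leaves these cells and that, after deciding, the machine stays on cell 1 in an accepting or rejecting state.

For cells $i$, symbols $a$ and machine states $\varsigma$, we use three kinds of hubs: *cell* hubs $[i,a]$, *read* hubs $(i,\varsigma)$ and *write* hubs $(i,\varsigma,a)$. A configuration is encoded by one cell hub per cell and one read hub.

Let $W_{i,a'}$ be the sum of $x_{(i,\varsigma,a)}$ over the pairs $(\varsigma,a)$ on which the machine writes $a'$. Let $Y_{i',\varsigma'}$ be the sum of $x_{(i,\varsigma,a)}$ over the triples whose transition leads to position $i'$ and state $\varsigma'$. Set

$$
h^0_{[i,a]}=1-2W_{i,a},\qquad h^0_{(i,\varsigma,a)}=2-x_{(i,\varsigma)}-x_{[i,a]},\qquad h^0_{(i,\varsigma)}=1-Y_{i,\varsigma}.
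$$

Set also $h^1_{[i,a]}=2\sum_{a'\ne a}W_{i,a'}$, and $h^1=1$ on read and write hubs. There are three cases, each with a unique best swap.

1. If $(i,\varsigma)$ and $[i,a]$ are selected, the read hub is replaced by $(i,\varsigma,a)$.
2. If $(i,\varsigma,a)$ is selected and cell $i$ does not yet hold the symbol $a'$ to be written, its cell hub is replaced by $[i,a']$.
3. If $(i,\varsigma,a)$ is selected and cell $i$ holds $a'$, the write hub is replaced by the next read hub.

From the initial configuration, the hub $(1,\mathrm{accept})$ is thus selected if and only if the machine accepts. Stopping at the first repetition does not change the set of visited selections.

Apply Theorem 1 with $H=2$ and $n=\max(4N,\lceil AB^3\rceil)$. The construction in Appendix C solves contracting fixed-point equations and linear systems with polynomially bounded inverses, and factors a well-conditioned Gram matrix. Rational points within distance $\delta$ of the dataset can therefore be computed in polynomial time. ∎

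## C Construction of the datasets

Throughout, $c>0$ and the constants in $O(\cdot)$ depend only on the fixed parameters. Products and quotients of vectors are entrywise, $\|\cdot\|_\infty$ is the largest absolute entry, and $\operatorname{osc}$ is the largest entry minus the smallest.

We choose a sufficiently small constant $s>0$ and set

$$
\kappa=\frac{1-\lambda}B,\qquad t=\kappa s,\qquad A=\frac1{(1-\lambda)^3s^4}.
$$

The assumption $n\ge AB^3$ then gives

$$
1/n\le st^3,\qquad B/n\le s^4 . \tag{3}
$$

### C.1 Stability of the scores

We use the classical contraction property of the Sinkhorn map (Franklin and Lorenz, 1989) in the following form.

**Lemma 1.** *Fix a selection, and let $\tau\mapsto C(\tau)$ be a smooth path of symmetric cost matrices with $\|C\|_\infty\le\bar C$. Modulo constants, the potentials are unique and smooth in $\tau$. With constants depending only on $\bar C$ and $\varepsilon$,*

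$$
\operatorname{osc}\dot\Phi=O(\|\dot C\|_\infty),\qquad \operatorname{osc}\ddot\Phi=O(\|\dot C\|_\infty^2+\|\ddot C\|_\infty).
$$

*Proof.* The Jacobian of $T_\beta$ at $\mathbf w$ is $-\Pi$, where $\Pi$ is the stochastic matrix with $\Pi_{ik}\propto\beta_ke^{(\mathbf w_k-C_{ik})/\varepsilon}$. Each row dominates $e^{-2\bar C/\varepsilon}$ times the probability vector proportional to $\beta e^{\mathbf w/\varepsilon}$. So $\Pi$ contracts oscillations by the factor $\vartheta=1-e^{-2\bar C/\varepsilon}$. This gives uniqueness and, by the implicit function theorem, smoothness.

Differentiating $\mathbf z=T_\beta(\mathbf w)$ yields

$$
\dot{\mathbf z}_i=-\mathbb E_{\Pi_i}[\dot{\mathbf w}-\dot C_{i\cdot}],\qquad
\ddot{\mathbf z}_i=-\mathbb E_{\Pi_i}[\ddot{\mathbf w}-\ddot C_{i\cdot}]-\varepsilon^{-1}\mathrm{Var}_{\Pi_i}[\dot{\mathbf w}-\dot C_{i\cdot}].
$$

Let $o_1$ and $o_2$ be the largest oscillations of the first and second derivatives of the three potentials. Then

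$$
o_1\le\vartheta o_1+2\|\dot C\|_\infty,\qquad
o_2\le\vartheta o_2+2\|\ddot C\|_\infty+\varepsilon^{-1}(o_1+2\|\dot C\|_\infty)^2,
$$

which proves the lemma. ∎

### C.2 Hubs and satellites

Let $C_0=(\sqrt2R)^q$ be the cost between orthogonal points of the sphere, and define $K_{ik}=e^{(C_0-C_{ik})/\varepsilon}$. With $G_{ik}=\langle\mathbf y_i,\mathbf y_k\rangle/R^2$, we have $K_{ik}=1+\chi(G_{ik})$ for an increasing function $\chi$. This function is smooth near zero, with $\chi(0)=0$ and $\chi'(0)>0$. Put $\rho=\chi(1)>0$.

Let $E$ be symmetric with zero diagonal and sufficiently small absolute row sums. Applying $\chi^{-1}$ entrywise, the matrix $G=I+\chi^{-1}(E)$ is strictly diagonally dominant, hence positive definite. There are therefore $n$ points on the sphere in $\mathbb R^n$ with

$$
K=\mathbf 1\mathbf 1^\top+\rho I+E. \tag{4}
$$

Give each hub $j$ three satellites $(j,1),(j,2),(j,3)$, and call these four points a *star*. The remaining $n-4N$ points are isolated. The *base* matrix $E_0$ has entry $rs$ between $j$ and $(j,r)$, and is zero elsewhere. Two points are *neighbors* if their entry in $E_0$ is nonzero. We write $J=\rho I+E_0$ and $K_0=\mathbf 1\mathbf 1^\top+J$.

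To rewrite (1), introduce the probability vectors $\mathbf a\propto\alpha e^{\mathbf p/\varepsilon}$, $\mathbf u\propto\alpha e^{\mathbf f/\varepsilon}$ and $\mathbf v\propto\mu e^{\mathbf g/\varepsilon}$. With normalizing constants $Z,Z_U,Z_V$, the equations become

$$
M=K\mathbf a,\quad U=K\mathbf v,\quad V=K\mathbf u,\qquad
\mathbf a=\frac{\alpha}{ZM},\quad \mathbf u=\frac{\alpha}{Z_UU},\quad \mathbf v=\frac{\mu}{Z_VV}. \tag{5}
$$

Up to a constant, $\Phi=\log M-\log U$.

**Lemma 2.** *Let $K=K_0$ and $c_0=(1-\lambda)/(2+2\rho)$. For every selection:*

1. *The entries of $M,U,V$ lie in $[1,1+\rho]$, and $Z,Z_U,Z_V$ lie in $[1/(1+\rho),1]$.*
2. *We have $U=1+O(1/n)$, $Z_V=1+O(1/n)$, $\mathbf v=O(1/n)$ and $\mathbf u=\kappa x+O(1/n)$.*
3. *At unselected points, $\mathbf a=O(1/n)$ and $M,V=1+O(s)$.*
4. *We have $\lambda/Z\le1-c_0$.*

*Proof.* For small $s$, the entries of $K_0$ lie in $[1,1+\rho]$ and the row sums of $J$ are at most $2\rho$. This gives the first claim. It follows that $\mathbf v=O(1/n)$ and $U=1+J\mathbf v=1+O(1/n)$. Hence $Z_U=1+O(1/n)$, and the estimate of $\mathbf u$ follows. Since $1/V\ge2-V$,

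$$
Z_V\ge1-\langle\mu,J\mathbf u\rangle=1-\langle J\mu,\mathbf u\rangle\ge1-2\rho/n .
$$

The third claim follows from $M=1+J\mathbf a$ and $V=1+J\mathbf u$, because $\alpha_i=\lambda/n$ at unselected points. Finally, splitting $Z=\sum_i\alpha_i/M_i$ between unselected and selected points gives

$$
Z\ge\lambda(1-B/n)(1-O(s))+\frac{1-\lambda}{1+\rho}\ge\lambda+c_0 .
$$

Together with $Z\le1$, this proves the last claim. ∎

### C.3 Driving the selection onto the hubs

Call a hub *free* if none of its satellites is selected.

**Lemma 3.** *Let $K=K_0$. For every selection, if $j$ is a free hub, $i$ is not a free hub, and $x_i=x_j$, then $\Phi_i-\Phi_j\ge c_0s/n$.*

*Proof.* Consider a point $i$ with $x_i=b$, and put $\xi_i=(E_0\mathbf a)_i$. By (5),

$$
M_i=1+\xi_i+\frac{\rho\,\alpha_i}{ZM_i},
$$

and $\alpha_i$ depends only on $b$. Solving this quadratic equation gives $\log M_i=\psi_b(\xi_i)$, for a function $\psi_b$ with

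$$
\psi_b'(\xi)=\big((1+\xi)^2+4\rho\alpha_i/Z\big)^{-1/2}\in[c,1],\qquad|\psi_b''(\xi)|\le1\qquad(0\le\xi\le1).
$$

If $i$ has a selected neighbor, then $\xi_i\ge s\kappa/(1+\rho)$. By (3),

$$
\Phi_i\ge\psi_b(0)+cs/B-O(1/n)\ge\psi_b(0). \tag{6}
$$

Suppose now that $i$ has no selected neighbor, and let $\deg i$ be its row sum in $E_0$. Lemma 2 gives

$$
\xi_i=\frac{\lambda}{nZ}\big(\deg i+O(s^2)\big),\qquad V_i=1+\rho\kappa b+O(1/n),
$$

and

$$
U_i-1=\rho\mathbf v_i+(E_0\mathbf v)_i=\frac1n\Big(\frac{\rho}{1+\rho\kappa b}+\deg i+O(s^2)\Big).
$$

Therefore

$$
\Phi_i=\psi_b(0)-\frac1n\Big(\frac{\rho}{1+\rho\kappa b}+\Big(1-\frac{\lambda\psi_b'(0)}Z\Big)\deg i+O(s^2)\Big). \tag{7}
$$

The coefficient of $\deg i$ inside the outer parentheses is at least $c_0$. A free hub satisfies (7) with degree $6s$. Every other point satisfies either (6), or (7) with degree at most $3s$. The claim follows for small $s$. ∎

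### C.4 First-order response of the hub scores

Let $\Gamma$ be a symmetric matrix supported on satellite–hub pairs, and write $\Gamma^r_{jl}$ for its entry between the satellite $(j,r)$ and the hub $l$. The case $l=j$ is allowed. Dots now denote derivatives along $K_0+\tau\Gamma$ at $\tau=0$.

Assume that the selection consists of hubs. Permutations of the stars preserve $K_0$ and act transitively on such selections. By uniqueness, the base values of (5) on the star of $j$ therefore depend only on $b=x_j$, and not otherwise on the selection.

Let $M^*$ and $a^*\ge\kappa/(1+\rho)$ be the values of $M$ and $\mathbf a$ at a selected hub. We have $M^*\ge1+\rho a^*$, while $M\le1+3sa^*+O(1/n)$ at every unselected point. By (3), $M^*$ is the largest entry of $M$, so $ZM^*\ge1$. Define

$$
\theta=\frac1{ZM^*}\in(0,1],\qquad d_b=\frac{\lambda}{Z(M_j+\rho\mathbf a_j)}\in[0,1-c_0]\quad(x_j=b).
$$

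For a hub $j$ with $x_j=b$ and its satellite $z=(j,r)$, the following equalities hold up to $O(1/n)$:

$$
\begin{gathered}
\mathbf a_j=\theta\kappa b,\qquad \mathbf u_j=\kappa b,\qquad M_z=1+\theta rtb,\qquad V_z=1+rtb,\\
n\mathbf a_z=\frac{\lambda}{Z(1+\theta rtb)},\qquad n\mathbf v_z=\frac1{1+rtb}.
\end{gathered}\tag{8}
$$

**Lemma 4.** *There are numbers $P_r(b,b')$ and $Q_r(b,b')$, independent of $\Gamma$ and of the selection of hubs, such that every hub $j$ satisfies the exact identity*

$$
n\dot\Phi_j=\ell_{x_j}+\sum_{l,r}\Gamma^r_{jl}\,P_r(x_j,x_l)+\sum_{l,r}\Gamma^r_{lj}\,Q_r(x_j,x_l), \tag{9}
$$

*where $\ell_0$ and $\ell_1$ may depend on $\Gamma$ and $x$ but not on $j$. Moreover,*

$$
P_r(b,b')=b'\Big(\frac{rt}{(1+rtb)^2}-\frac{d_b\,\theta rt}{(1+\theta rtb)^2}\Big)+O(1/n),
$$

$$
Q_r(b,b')=\frac{d_b}{1+\theta rtb'}-\frac1{1+rtb'}+O(1/n).
$$

*Proof.* Hats denote logarithmic derivatives, so that $\dot\Phi=\hat M-\hat U$. The derivatives of $\mathbf a,\mathbf u,\mathbf v$ each sum to zero. Differentiating (5) thus gives

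$$
\begin{aligned}
M\hat M+J(\mathbf a\hat M)&=\Gamma\mathbf a-\hat Z\,J\mathbf a,\\
U\hat U+J(\mathbf v\hat V)&=\Gamma\mathbf v-\hat Z_VJ\mathbf v,\\
V\hat V+J(\mathbf u\hat U)&=\Gamma\mathbf u-\hat Z_UJ\mathbf u .
\end{aligned}
$$

Regard the right-hand sides as sources. Since $J$ is block diagonal, each star has its own system of twelve equations, whose matrix depends only on $x_j$.

On a star, all entries of $\mathbf a,\mathbf u,\mathbf v$ are $O(1/n)$, except possibly $\mathbf a_j$ and $\mathbf u_j$. If we drop the small entries, the system is triangular with diagonal entries at least one: solve first for $\hat U$ and $\hat M_j$, then for the rest. The full system therefore has an inverse of size $O(1)$.

The sources containing $\hat Z,\hat Z_U,\hat Z_V$ are identical on stars with the same value of $x_j$. They produce $\ell_{x_j}$. For $\mathbf w\in\{\mathbf a,\mathbf v,\mathbf u\}$, the other sources are

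$$
(\Gamma\mathbf w)_{(j,r)}=\sum_l\Gamma_{jl}^r\,\mathbf w_l,\qquad(\Gamma\mathbf w)_j=\sum_{l,r}\Gamma^r_{lj}\,\mathbf w_{(l,r)} .
$$

The values $\mathbf w_l$ and $\mathbf w_{(l,r)}$ depend on $l$ only through $x_l$. Linearity now gives (9).

It remains to estimate the response to each source. Write $b=x_j$ and $b'=x_l$. The two equations at the hub that we need are

$$
\begin{aligned}
(M_j+\rho\mathbf a_j)\hat M_j&=\text{source}-\sum_r rs\,\mathbf a_{(j,r)}\hat M_{(j,r)},\\
U_j\hat U_j&=\text{source}-\rho\mathbf v_j\hat V_j-\sum_r rs\,\mathbf v_{(j,r)}\hat V_{(j,r)} .
\end{aligned}\tag{10}
$$

*The coefficient $Q_r$.* The source sits at the hub and equals $(\mathbf a_{(l,r)},\mathbf v_{(l,r)},\mathbf u_{(l,r)})=O(1/n)$. All unknowns are then $O(1/n)$, so the subtracted terms in (10) are $O(1/n^2)$. By (8),

$$
n\hat M_j=\frac{d_b}{1+\theta rtb'}+O(1/n),\qquad n\hat U_j=\frac1{1+rtb'}+O(1/n).
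$$

*The coefficient $P_r$.* The source sits at $z=(j,r)$ and equals $(\mathbf a_l,\mathbf v_l,\mathbf u_l)=(\theta\kappa b',0,\kappa b')+O(1/n)$. The triangular system gives

$$
\hat M_z=\theta\kappa b'/M_z+O(1/n),\qquad\hat V_z=\kappa b'/V_z+O(1/n),
$$

and all other unknowns are $O(1/n)$. Substituting into (10), where the sources are now zero, we get

$$
n\hat M_j=-\frac{d_b\,\theta rt\,b'}{(1+\theta rtb)^2}+O(1/n),\qquad n\hat U_j=-\frac{rt\,b'}{(1+rtb)^2}+O(1/n).
$$

Taking $n(\hat M_j-\hat U_j)$ in the two cases proves the formulas. ∎

### C.5 Prescribing the scores

**Lemma 5.** *There is a matrix $\Gamma$ with $\|\Gamma\|_\infty=O(n^3H)$ such that $n\dot\Phi_j=\ell_{x_j}+h_j^{x_j}(x)$ for every selection $x$ of hubs and every hub $j$.*

*Proof.* We first match the coefficients of the variables, and then the constant terms.

*Step 1: the influence of a pair of hubs.* Put $\partial P_r(b)=P_r(b,1)-P_r(b,0)$, define $\partial Q_r$ in the same way, and let

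$$
\mathbf z_r=\big(\partial P_r(0),\ \partial P_r(1),\ \partial Q_r(0),\ \partial Q_r(1)\big)\in\mathbb R^4 .
$$

Let $\dagger$ exchange the first two coordinates with the last two, and let $\eta^b_{jl}$ be the coefficient of $x_l$ in $h_j^b$. By (9), for each pair $j\ne l$ we need

$$
\sum_r\Gamma^r_{jl}\,\mathbf z_r+\sum_r\Gamma^r_{lj}\,\mathbf z_r^\dagger=\big(\eta^0_{jl},\eta^1_{jl},\eta^0_{lj},\eta^1_{lj}\big). \tag{11}
$$

Different pairs involve different unknowns.

Write $w_{kb}=1-d_b\theta^k\in[c_0,1]$. Expanding the formulas of Lemma 4 in $t$ gives

$$
\mathbf z_r=\sum_{k=1}^3(-1)^{k-1}(rt)^k\,\mathbf w_k+O(t^4+1/n),
$$

where

$$
\mathbf w_1=(w_{10},w_{11},w_{10},w_{11}),\qquad\mathbf w_k=(0,\,kw_{k1},\,w_{k0},\,w_{k1})\quad(k=2,3).
$$

The matrix $(r^k)_{1\le r,k\le3}$ is invertible. Hence each $\mathbf w_k$ is approximated by a combination of $\mathbf z_1,\mathbf z_2,\mathbf z_3$ with coefficients $O(t^{-3})$. The error is $O(t+t^{-3}/n)$, which is $O(s)$ by (3).

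*Step 2: a basis of $\mathbb R^4$.* The vectors $\mathbf w_1$ and $\mathbf w_2+\mathbf w_2^\dagger$ are fixed by $\dagger$. Their first two coordinates are $(w_{10},w_{11})$ and $(w_{20},3w_{21})$. The vectors $\mathbf w_2-\mathbf w_2^\dagger$ and $\mathbf w_3-\mathbf w_3^\dagger$ change sign under $\dagger$. Their first two coordinates are $(-w_{20},w_{21})$ and $(-w_{30},2w_{31})$.

Since $\theta\le1$, we have $w_{11}\le w_{21}\le w_{31}$. We also have

$$
\begin{aligned}
2w_{10}-w_{20}&=(1-d_0)+d_0(1-\theta)^2\ge0,\\
3w_{20}-2w_{30}&=(1-d_0)+d_0(1-\theta)^2(1+2\theta)\ge0 .
\end{aligned}
$$

The two $2\times2$ determinants are therefore bounded away from zero:

$$
3w_{10}w_{21}-w_{11}w_{20}\ge w_{10}w_{21}\ge c_0^2,\qquad
2w_{20}w_{31}-w_{21}w_{30}\ge\tfrac12w_{20}w_{31}\ge\tfrac12c_0^2 .
$$

So these four vectors form a basis of $\mathbb R^4$ whose inverse matrix is $O(1)$. For small $s$, the same holds for their approximations from Step 1. Thus (11) has an exact solution of size $O(t^{-3}H)=O(nH)$.

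*Step 3: the constant terms.* With these off-diagonal entries, the sums in (9) over $l\ne j$ equal $\sum_{l\ne j}\eta^b_{jl}x_l+e_j^b$, where $b=x_j$. The number $e_j^b=O(n^2H)$ does not otherwise depend on the selection.

A diagonal entry $\Gamma_{jj}^r$ contributes $(P_r+Q_r)(b,b)$ to the sums for hub $j$, and nothing to those for other hubs. Lemma 4 gives

$$
\begin{aligned}
(P_r+Q_r)(0,0)&=d_0-1+O(1/n),\\
(P_r+Q_r)(1,1)&=d_1-1+2rt\,w_{11}+O(t^2+1/n).
\end{aligned}
$$

The determinant formed by $r=1,2$ has absolute value at least $2c_0^2t-O(t^2+1/n)\ge c_0^2t$. We can therefore choose $\Gamma^1_{jj}$ and $\Gamma^2_{jj}$ so that, for both values of $b$, the constant term equals that of $h_j^b$ after substituting $x_j=b$. These entries are $O(t^{-1}n^2H)=O(n^3H)$. Setting $\Gamma^3_{jj}=0$ completes the construction. ∎

### C.6 Proof of Theorem 1

Take $\Gamma$ from Lemma 5, and set

$$
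\zeta=(nH)^{-8},\qquad E=E_0+\zeta\Gamma .
$$

Then $\|\zeta\Gamma\|_\infty=O(n^{-5}H^{-7})$, and the absolute row sums of $E$ are $O(s)$. The kernel (4) is therefore realized on the sphere. Moving the points by at most $\delta$ changes each cost by $O(\delta)$. By Lemma 1, this motion and the evaluation errors together change each difference of scores by $O(\delta)$.

*Property 1.* Apply Lemma 1 to the path $C(\tau)=C_0\mathbf 1\mathbf 1^\top-\varepsilon\log(K_0+\tau\Gamma)$ for $0\le\tau\le\zeta$. Differences of scores are within $O(n^{-5})$ of their values at $K_0$, so the strict inequalities of Lemma 3 persist.

Since $N>B$, some star contains no selected point, and its hub is free. The inserted point is therefore always a free hub. If some selected point is not a free hub, then the removed point is not a free hub either. No satellite is ever inserted, so free hubs remain free.

The number of selected points that are not free hubs thus strictly decreases until it reaches zero. This takes at most $B$ iterations and excludes any earlier repetition.

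*Property 2.* Suppose that the selection consists of hubs. As just shown, the inserted point is a hub. At $K_0$, the score of a hub $j$ depends only on $x_j$. Taylor's formula and Lemmas 1 and 5 then give, for the perturbed and approximately evaluated scores,

$$
\Phi_j=\ell'_{x_j}+\frac{\zeta}{n}\,h_j^{x_j}(x)+O\big(\|\zeta\Gamma\|_\infty^2+\delta\big)
=\ell'_{x_j}+n^{-9}H^{-8}\big(h_j^{x_j}(x)+O(1/n)\big),
$$

where $\ell_0'$ and $\ell'_1$ do not depend on $j$. The values $h_j^b(x)$ are integers. For $n\ge A$, the scores therefore respect every strict inequality among the $h_j^1(x)$ of selected hubs, and among the $h_j^0(x)$ of unselected hubs. This is the second property. ∎
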